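\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\np}{n_{\mathrm p}}
\newcommand{\nin}{n_{\mathrm u}}
\newcommand{\ny}{n_{\mathrm y}}
\newcommand{\Nd}{N_{\mathrm d}}
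\newcommand{\wn}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Data Predictive Control of Affine LPV Systems Beyond the Shifted-Affine Class from a Short Input-Output Experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output-feedback \emph{data-driven predictive control} (DPC) theorem of Verhoek et al.\ for \emph{linear parameter-varying} (LPV) systems requires a shifted-affine input-output model, a quadratic bound on the optimal cost, and exact data. We remove the first two requirements and relax the third. For every structurally minimal affine LPV state-space system of known order, we obtain an exact predictor from one noise-free input-scheduling-output record. If the scheduling can be chosen during the experiment, the record is at most $1+4/\np$ times as long as any preassigned experiment must be to determine a generic single-output plant, where $\np$ is the scheduling dimension. A generic undesigned record also suffices, at exponential length. The resulting convex DPC scheme is recursively feasible, satisfies the constraints, and exponentially stabilizes the origin, given initial feasibility and an accurate enough initial estimate. Its offline design, which can be expensive, succeeds exactly when some controller with the same scheduling preview stabilizes the plant. Stability remains exponential under small errors in the designed record and in the preview, and it is input-to-state with respect to small measurement noise.
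\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} constrained plants have dynamics that change with a measured operating condition. They are conveniently described as \emph{linear parameter-varying} (LPV) systems~\cite{toth} and operated by \emph{model predictive control} (MPC), but the required model is often hard to obtain. For time-invariant systems, Willems' Fundamental Lemma~\cite{willems} lets one measured trajectory serve as the predictor. This has led to \emph{data-driven predictive control} (DPC)~\cite{coulson} with closed-loop guarantees~\cite{berberich}.

Verhoek, Berberich, Haesaert, T\'oth and Abbas~\cite{src} carried these guarantees over to LPV systems. They pose the problem for state-space systems with affine scheduling dependence. Their output-feedback result~\cite[Thm.~1]{src} gives recursive feasibility, constraint satisfaction and exponential stability for exact data and an exact scheduling preview, under two further conditions. The plant must have a \emph{shifted-affine} input-output (IO) model~\cite[Cond.~1]{src}, and the optimal cost must be quadratically bounded~\cite[Cond.~2]{src}. The first condition excludes almost every affine LPV system. It is imposed because the general LPV Fundamental Lemma~\cite{vfl} involves meromorphic coefficients, while the computable version~\cite{vbeh} relies on this structure.

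Other results on data-driven LPV predictive control use state measurements. Wang and Angeli~\cite{wang} prove practical input-to-state stability from noisy state data, assuming an exact preview and a quadratic cost bound. The min-max scheme of~\cite{xie} does not measure the scheduling, but also needs the state. For nonlinear systems, Str\"asser et al.~\cite{strasser} use IO data under the assumption that every window of a fixed length determines the state, which may fail for the plants considered here. One could identify a model first, but the data equations of LPV subspace identification grow exponentially with the window length~\cite{cox}. Felici et al.~\cite{felici} use periodic scheduling to reduce this burden, and Zhang and Ljung~\cite{zhang} align the state bases of local models by means of IO data. We know of no sample count for this class that is matched by a lower bound, and of no output-feedback DPC guarantee that covers the class.

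In this paper, we solve the output-feedback problem of~\cite{src}, with the origin as setpoint, for structurally minimal affine systems of known order $n$. The contributions are:
\begin{enumerate}
\item[C1:] An exact predictor under two checkable rank conditions. With designed scheduling, these hold generically after $O(\np n(n+\nin))$ samples, for any horizon. For generic single-output plants and preassigned experiments, our count is optimal up to the factor $1+4/\np$ (Theorem~\ref{th:fl}).
\item[C2:] A convex DPC scheme with the three guarantees of~\cite[Thm.~1]{src} and neither of its two conditions. We assume instead that some controller with the same preview stabilizes the plant, which is necessary, and that the initial estimate is accurate enough. For shifted-affine plants the latter is automatic, and our feasible set contains that of~\cite{src} (Theorems~\ref{th:cl} and~\ref{th:main}).
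\item[C3:] Extensions to generic undesigned scheduling, with exponentially many noise-free samples, and to small errors in the designed record, the preview and the measurements. Data and preview errors cause no steady-state error (Proposition~\ref{pr:passive} and Corollary~\ref{co:noise}).
\end{enumerate}

Several tools are borrowed. The experiment is a linear analogue of Hennie's checking experiments for automata~\cite{hennie}. The controller uses tube MPC with a free initial state~\cite{mayne}, superposed partial responses~\cite{rakovic}, and tightening by estimation-error bounds~\cite{koehler}. That linear controllers with finite scheduling memory suffice for stabilization is known in model-based settings~\cite{blanchini,essick}.

Section~\ref{s:problem} states the problem and Section~\ref{s:rep} derives the predictor. Section~\ref{s:dpc} develops the scheme and its guarantees, and Section~\ref{s:apply} treats undesigned and noisy data. Examples and conclusions follow in Sections~\ref{s:ex} and~\ref{s:concl}.

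\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for its induced norm, and $\BB$ for its closed unit ball. The $1$-norm and its induced norm are both denoted by $\|\cdot\|_1$. The operator $\col$ stacks its arguments, $\otimes$ is the Kronecker product, and $\dagger$ is the pseudo-inverse. The segment $p_i,\dots,p_j$ of a signal is $p_{[i,j]}$. ``Almost every'' refers to Lebesgue measure.

\section{Problem statement}\label{s:problem}
\subsection{System definition}
Consider the unknown system
\begin{subequations}\label{eq:sys}
\begin{gather}
\col(x_{k+1},y_k)=M(p_k)\col(x_k,u_k),\\
M(p)=\begin{bmatrix}A(p)&B(p)\\C(p)&D(p)\end{bmatrix}=M_0+\sum_{i=1}^{\np}p^{(i)}M_i,
\end{gather}
\end{subequations}
with $x_k\in\R^n$, $u_k\in\R^{\nin}$ and $y_k\in\R^{\ny}$. The scheduling $p_k$, with components $p_k^{(i)}$, varies freely in a compact convex set $\PP\subset\R^{\np}$ with nonempty interior, $\np\ge1$. The \emph{behavior} is the set of trajectories $(u,p,y)$ generated from arbitrary initial states. The constraints are
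\[ w_k:=\col(u_k,y_k)\in\WW:=\mathbb U\times\mathbb Y, \]
where $\WW$ is closed and convex and $r\BB\subseteq\WW\subseteq\bar r\BB$ for some $r,\bar r>0$.

A finite scheduling sequence is called a \emph{word}, and its entries are \emph{letters}. Along a word of length $L$, the stacked inputs $\mathbf u$ and outputs $\mathbf y$ satisfy
\begin{equation}\label{eq:lift}
x_L=\Phi x_0+\cR\mathbf u,\qquad \mathbf y=\cO x_0+\cT\mathbf u .
\end{equation}
Every entry of $\Phi,\cR,\cO,\cT$ is affine in each letter.

\begin{assumption}\label{as:min}
The order $n$ is known. Some word of length $n$ has $\rank\cO=n$, and some word of length $n$ has $\rank\cR=n$.
\end{assumption}
This is the structural minimality that is assumed throughout~\cite{src}. Since minors are polynomials, almost every word of length $n$ then has both properties.

\begin{assumption}\label{as:prev}
At time $k\ge0$, the controller has access to $y_{[0,k-1]}$ and $p_{[0,k+N-1]}$, where $N\ge1$ is fixed.
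\end{assumption}

We do \emph{not} assume a shifted-affine model, that is, a recursion
\begin{equation}\label{eq:sa}
y_k+\textstyle\sum_{i\ge1}a_i(p_{k-i})y_{k-i}=\sum_{i\ge1}b_i(p_{k-i})u_{k-i}
\end{equation}
with finitely many affine coefficients $a_i,b_i$. Such a model forces $D=0$ and makes $C(p_1)B(p_0)$ independent of $p_1$. Example~\ref{ex:one} shows that it can also fail to exist when $C$ is constant and $D=0$.

\subsection{Problem formulation}
\begin{definition}\label{df:stab}
System~\eqref{eq:sys} is \emph{stabilizable with preview $N$} if there are maps $(p_{[0,k+N-1]},y_{[0,k-1]})\mapsto u_k\in\mathbb U$, a radius $r_0>0$ and a sequence $\chi_k\to0$ such that $|x_k|\le\chi_k$ for all $k$, all scheduling sequences and all $|x_0|\le r_0$.
\end{definition}
The controller in this definition may use the true model and may be nonlinear, time-varying and discontinuous.

\begin{problem}
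Given one recorded trajectory $\{\breve u_t,\breve p_t,\breve y_t\}_{t=1}^{\Nd}$, called the \emph{dictionary}, design a predictive controller that satisfies the constraints and exponentially stabilizes the origin whenever~\eqref{eq:sys} is stabilizable with preview $N$.
\end{problem}

\section{Data-driven LPV representation and predictor}\label{s:rep}
The same state produces different outputs under different scheduling, so data windows at different times cannot be compared directly. We therefore use one recurring word as a common measuring device for the state.

\subsection{Predictor formulation}
A \emph{marker} consists of a word $\pi\in\PP^n$, a matrix $E\in\R^{n\nin\times n}$ of full column rank, and a matrix $S\in\R^{n\times n\ny}$. It \emph{occurs at time $t$} if $\breve p_{[t,t+n-1]}=\pi$ and $\col(\breve u_{[t,t+n-1]})=E\alpha_t$ for some $\alpha_t\in\R^n$. We then put
\[ \beta_t=S\col(\breve y_{[t,t+n-1]}). \]
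Let $\mathbb T_1$ be a set of times $t$ such that the marker occurs at $t-n$ and at $t$. Let $\mathbb T_2$ be a set of times $t$ such that it occurs at $t-n$ and at $t+1$. Define
\begin{subequations}\label{eq:data}
\begin{align}
\cL&=[\col(\alpha_{t-n},\beta_{t-n},\alpha_t)]_{t\in\mathbb T_1},\\
[\Theta_1\ \Theta_2\ \Theta_3]&=[\beta_t]_{t\in\mathbb T_1}\,\cL^\dagger,\\
z_t&=\Theta_1\alpha_{t-n}+\Theta_2\beta_{t-n},\\
z_t^+&=\beta_{t+1}-\Theta_3\alpha_{t+1},\\
\cG&=[\col(1,\breve p_t)\otimes\col(z_t,\breve u_t)]_{t\in\mathbb T_2},\\
\cH&=[\col(z_t^+,\breve y_t)]_{t\in\mathbb T_2},
\end{align}
\end{subequations}
where $\Theta_i\in\R^{n\times n}$ and the brackets list columns. The dictionary is called \emph{persistently exciting} (PE) if $\cL$ and $\cG$ have full row rank. The predictor is
\begin{equation}\label{eq:Mhat}
\hat M(p)=\cH\cG^\dagger\big(\col(1,p)\otimes I\big),
\end{equation}
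with blocks $\hat A,\hat B,\hat C,\hat D$. Like the recursive predictor in the extended version of~\cite{src}, it is a realization written in terms of data.

\subsection{Fundamental Lemma and experiment length}
Let $m=(\np+1)(n+\nin)$. The \emph{marker experiment} uses the scheduling
\begin{equation}\label{eq:exp}
\underbrace{\pi\,\pi\cdots\pi}_{3n+1\text{ times}}\ q_1\,\pi\,q_2\,\pi\cdots q_m\,\pi ,
\end{equation}
with letters $q_j\in\PP$. The input has the form $E\alpha$ on each copy of $\pi$ and is free at each $q_j$. The $3n$ initial junctions form $\mathbb T_1$ and the positions of the $q_j$ form $\mathbb T_2$, so $\cL$ and $\cG$ are square. The length is
\begin{equation}\label{eq:len}
n(3n+1)+(\np+1)(n+\nin)(n+1).
\end{equation}
Put $N_*=(\np+1)(n+\nin)(n+1)-n^2$.

\begin{theorem}\label{th:fl}
The following hold for noise-free data.
\begin{enumerate}
\item[(i)] If a dictionary from~\eqref{eq:sys} is PE, then $T=S\cO(\pi)$ is invertible, and $\hat M=M$ in the state coordinates $Tx$. Hence $(u,p,y)$ is a trajectory if and only if there are $x_k,g_k$ such that, for all $k$,
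\[
\begin{bmatrix}\cG\\ \cH\end{bmatrix}g_k=\begin{bmatrix}\col(1,p_k)\otimes\col(x_k,u_k)\\ \col(x_{k+1},y_k)\end{bmatrix}.
\]
\item[(ii)] Under Assumption~\ref{as:min} and for every initial state, the marker experiment is PE for almost every choice of $\pi$, $E$, $S$, the $q_j$ and the input coordinates.
\item[(iii)] Let $\ny=1$ and fix any $(\breve u,\breve p)$ of length $\Nd<N_*$. For almost every plant of order $n$, there is another plant that satisfies Assumption~\ref{as:min}, gives the same record from $x=0$, and has a different behavior.
\end{enumerate}
The length~\eqref{eq:len} equals $N_*+4n^2+n\le(1+4/\np)N_*$.
\end{theorem}

\begin{proof}
(i) Evaluate~\eqref{eq:lift} at $\pi$ and put $F=S\cT E$. At every occurrence of the marker,
\begin{equation}\label{eq:occ}
\beta_t=T\breve x_t+F\alpha_t,\qquad \breve x_{t+n}=\Phi\breve x_t+\cR E\alpha_t,
\end{equation}
where $\breve x$ is the unmeasured state. If $\xi^\top T=0$, then $[-\xi^\top F\ \ \xi^\top\ \ 0]\,\cL=0$, so $\xi=0$. Thus $T$ is invertible, and we change coordinates to have $T=I$. Now~\eqref{eq:occ} gives
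\[
\breve x_t=\beta_t-F\alpha_t,\qquad \breve x_{t+n}=(\cR E-\Phi F)\alpha_t+\Phi\beta_t .
\]
For $t\in\mathbb T_1$, it follows that
\[ \beta_t=(\cR E-\Phi F)\alpha_{t-n}+\Phi\beta_{t-n}+F\alpha_t. \]
As $\cL$ has full row rank, $\Theta_1=\cR E-\Phi F$, $\Theta_2=\Phi$ and $\Theta_3=F$. Therefore $z_t=\breve x_t$ and $z_t^+=\breve x_{t+1}$ for $t\in\mathbb T_2$, and~\eqref{eq:sys} yields $\cH=[M_0\ \cdots\ M_{\np}]\,\cG$. Both remaining claims follow from the full row rank of $\cG$.

(ii) Choose a marker for which $T$ and $\cR E$ are invertible, as Assumption~\ref{as:min} allows. Let $\cG^\circ$ be $\cG$ with $\breve x_t$ in place of $z_t$. By the proof of (i), the dictionary is PE if $\det\cL\ne0$ and $\det\cG^\circ\ne0$. Both determinants are polynomials in the free variables, so it suffices to show that neither vanishes identically.

Since $\cR E$ is invertible, the input on the marker preceding $q_j$ assigns the state at $q_j$ arbitrarily. Let the $m$ pairs $(q_j,\col(\breve x,\breve u))$ run through all combinations of $\np+1$ affinely independent letters and a basis of $\R^{n+\nin}$. Then $\cG^\circ$ is nonsingular.

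For $\cL$, number the initial occurrences by $j$ and put $\zeta_j=\col(\breve x^{j},\alpha^{j},\alpha^{j+1})$. By~\eqref{eq:occ}, the columns of $\cL$ are the images of $\zeta_1,\dots,\zeta_{3n}$ under one invertible map. Moreover, $\zeta_{j+1}=\mathsf A\zeta_j+\mathsf B\alpha^{j+2}$ for constant matrices $\mathsf A,\mathsf B$. This system is controllable, because three inputs assign $\zeta_{j+3}$ arbitrarily. We now argue as in~\cite{hautus,waarde}. Choose $\alpha^1\neq0$, and suppose that $\zeta_1,\dots,\zeta_j$ are independent with span $\mathcal V$, where $j<3n$. If every input gave $\zeta_{j+1}\in\mathcal V$, then $\mathcal V$ would contain the image of $\mathsf B$ and all of $\mathsf A\zeta_1,\dots,\mathsf A\zeta_j$. It would be a proper invariant subspace containing the image of $\mathsf B$, which contradicts controllability. By induction, some input makes $\cL$ nonsingular.

(iii) The coefficients $M_0,\dots,M_{\np}$ have $N_*+n^2$ entries, and the record is a polynomial map of these entries into $\R^{\Nd}$. The plants that satisfy Assumption~\ref{as:min} and at which this map has its maximal rank form an open set of full measure. By the constant rank theorem, each of them lies on a manifold of such plants that share its record and has dimension at least $N_*+n^2-\Nd>n^2$. Suppose that they all had the same behavior. They would then share a PE dictionary by (ii), and be similar to the same $\hat M$ by (i). The realizations similar to $\hat M$ are a smooth image of the invertible $n\times n$ matrices, and so have Hausdorff dimension at most $n^2$. This is a contradiction.

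The last claim follows from $N_*\ge\np(n+1)^2$.
\end{proof}

Statement (ii) allows the inputs to be arbitrarily small and the scheduling to stay in an arbitrarily small ball. Appending zero outputs shows that the bound in (iii) holds in the worst case for every $\ny$. From now on, $x$ is expressed in the coordinates of (i).

\section{LPV-DPC with input-output measurements}\label{s:dpc}
We include errors from the start. The controller is told the scheduling $p_k\in\PP$, whereas the plant runs with $p_k^\circ\in\PP$. A value $p_k$, once announced, is not revised. The measured output is $y_k+v_k$, and the predictor may come from noisy data. Let $\eta$ satisfy
\begin{equation}\label{eq:eta}
\|M(p_k^\circ)-\hat M(p_k)\|\le\eta\quad\text{for all }k .
\end{equation}
The setting of~\cite[Thm.~1]{src} corresponds to $\eta=0$ and $v=0$. In this section, $\Phi,\cR,\cO,\cT$ are formed from $\hat M$ unless stated otherwise.

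\subsection{LPV-DPC scheme}
The following object takes the place of the terminal ingredients. Section~\ref{ss:cert} computes it from the data.

\begin{definition}\label{df:cert}
A \emph{certificate} for $\hat M$ consists of integers $\tau,\gamma\ge1$ and maps $U_i:\PP^{i+N}\to\R^{\nin\times n}$, $0\le i<\tau$, with $\|U_i\|_1\le\gamma$, such that for every scheduling sequence
\begin{subequations}
\begin{align}
4\Phi^\top\Phi&\preceq I+\gamma^2\cO^\top\cO\quad\text{along }p_{[0,\tau-1]},\label{eq:det}\\
\|Z_\tau\|_1&\le\tfrac12,\label{eq:con}
\end{align}
\end{subequations}
where $Z_0=I$ and $Z_{i+1}=\hat A(p_i)Z_i+\hat B(p_i)U_i(p_{[0,i+N-1]})$.
\end{definition}

Let $a$ be the least positive integer with $\|\hat M(p)\|\le a$ on $\PP$, and put
\begin{gather*}
\rho=2^{-1/\tau},\qquad \lambda=\tfrac12(1+\rho),\qquad b=4a^\tau(1+\tau\gamma),\\
c_0=(1+\gamma\sqrt\tau)a^\tau,\qquad c_1=2\tau c_0,\qquad \kappa=\frac{3\sqrt n\,ac_1}{1-\lambda}.
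\end{gather*}

A past window need not determine the state, so we use a moving horizon estimator with prior weighting, cf.~\cite{alessandri}. It starts from $\hat x_0$ with $|x_0-\hat x_0|\le\delta$. For $0<k<\tau$, the estimate $\hat x_k$ is obtained by simulating $\hat M$. For $k\ge\tau$, let $\mathbf u,\mathbf y$ stack the inputs and measured outputs on $[k-\tau,k-1]$. With the matrices~\eqref{eq:lift} along $p_{[k-\tau,k-1]}$, set
\begin{equation}\label{eq:est}
\begin{aligned}
\xi_k&=\arg\min_\xi\ |\xi-\hat x_{k-\tau}|^2+\gamma^2|\mathbf y-\cO\xi-\cT\mathbf u|^2,\\
\hat x_k&=\Phi\xi_k+\cR\mathbf u .
\end{aligned}
\end{equation}

Let $Z_i^{j},U_i^{j}$ be the matrices of Definition~\ref{df:cert} for the sequence $p_j,p_{j+1},\dots$, and let them be zero for $j<0$. The block rows
\[
\cZ_k=[\lambda^{-i}Z_i^{k-i}]_{i=0}^{\tau-1},\qquad \cU_k=[\lambda^{-i}U_i^{k-i}]_{i=0}^{\tau-1}
\]
are available at time $k$, and the first block of $\cZ_k$ is $I$.

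Fix $Q,R\succ0$, $\mu>0$ and a disturbance level $\bar\omega\ge0$. Put $\ell(w)=y^\top Qy+u^\top Ru$ and $\delta_k=\rho^k\delta+\bar\omega$. At time $k$, the controller solves
\begin{subequations}\label{eq:ocp}
\begin{align}
\min\ \ &\mu\|h\|_1^2+\sum_{i=0}^{N-1}\Big(\ell(\bar w_i)+\frac{2\mu}{1-\lambda}\|\sigma_i\|_1^2\Big)\\
\text{s.t.}\ \ &\bar x_0=\hat x_k-\cZ_kh,\quad \bar x_N=0,\quad\bar w_N=0,\\
&\col(\bar x_{i+1}+\sigma_i,\bar y_i)=\hat M(p_{k+i})\col(\bar x_i,\bar u_i),\\
&s_0=\|h\|_1+\kappa\delta_k,\\
&s_{i+1}=\lambda s_i+\|\sigma_i\|_1+(1-\rho)\kappa\bar\omega,\label{eq:s}\\
&\bar w_j+bs_j\BB\subseteq\WW,\label{eq:tight}
\end{align}
\end{subequations}
for $0\le i<N$ and $0\le j\le N$, where $\bar w_i=\col(\bar u_i,\bar y_i)$. It takes any minimizer and applies
\begin{equation}\label{eq:law}
u_k=\bar u_0+\cU_kh .
\end{equation}
The variables $h$ and $\sigma_i$ hand a part of the state over to the decaying responses of the certificate, and $s_j$ reserves the room that these responses need. After elimination of the $s_j$, the problem is convex with a compact feasible set. For polytopic $\WW$, epigraph variables turn it into a quadratic program.

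\subsection{Stability and recursive feasibility}
The plant equals the predictor, scheduled by $p$, plus the disturbance
\[ d_k=\col(d_k^x,d_k^y)=(M(p_k^\circ)-\hat M(p_k))\col(x_k,u_k). \]
Put $\omega_k=|d_k|+|v_k|$ and $e_k=x_k-\hat x_k$. For $\theta\in[1,2^{1/\tau}]$ and a signal $f$, let $\wn fK^2=\sum_{k=0}^K\theta^k|f_k|^2$. The symbol $c$ denotes positive constants that depend only on $n,N,\tau,\gamma,a,Q,R,\mu,r,\bar r$.

The first lemma bounds the estimation error. It also provides the input-output-to-state stability for which~\cite[Lem.~1]{src} is used.

\begin{lemma}\label{lm:ioss}
Let~\eqref{eq:det} hold. For any input, both $(f_k,g_k)=(|e_k|,\omega_k)$ and $(f_k,g_k)=(|x_k|,|w_k|+\omega_k)$ satisfy
\begin{align}
f_k&\le c_1\big(\rho^kf_0+\max\nolimits_{j<k}g_j\big),\label{eq:sup}\\
\wn f{K+1}&\le c\,(f_0+\wn gK).\label{eq:l2}
\end{align}
\end{lemma}

\begin{lemma}\label{lm:shift}
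Given a certificate, evaluate $\hat A,\hat B,\hat C,\hat D$ at $p_k$. For every $h$,
\begin{equation}\label{eq:b}
|\col(\cU_kh,\ \hat C\cZ_kh+\hat D\cU_kh)|\le b\|h\|_1 .
\end{equation}
For every $h$ and $\zeta\in\R^n$, there is an $h'$ with
\begin{equation}\label{eq:hp}
\begin{aligned}
\cZ_{k+1}h'&=(\hat A\cZ_k+\hat B\cU_k)h+\zeta,\\
\|h'\|_1&\le\lambda\|h\|_1+\|\zeta\|_1 .
\end{aligned}
\end{equation}
\end{lemma}
Both lemmas are proved in the Appendix.

\begin{theorem}\label{th:cl}
Let $\hat M$ have a certificate. There are $\eta_0>0$ and $\varrho\in(0,1)$, with the same dependencies as $c$, for which the following holds. Suppose that $\eta\le\eta_0$ and
\begin{equation}\label{eq:small}
b\kappa(\delta+2\bar\omega)\le r/2,\qquad \eta\Lambda+\sup\nolimits_k|v_k|\le\bar\omega,
\end{equation}
where $\Lambda=c_1(|\hat x_0|+\delta+2\bar r)+\bar r$. If~\eqref{eq:ocp} is feasible at $k=0$, then for all $k\ge0$ and every continuation of the scheduling that obeys~\eqref{eq:eta}:
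\begin{enumerate}
\item[(i)] problem~\eqref{eq:ocp} is feasible;
\item[(ii)] $u_k\in\mathbb U$ and $y_k\in\mathbb Y$;
\item[(iii)] $|x_k|+|\hat x_k|+|w_k|$ is at most
\[ c\varrho^k(|x_0|+|\hat x_0|)+c\textstyle\sum_{j=0}^k\varrho^{k-j}|v_j|. \]
\end{enumerate}
Furthermore, \eqref{eq:ocp} is feasible at $k=0$ in each of these cases:
\begin{enumerate}
\item[(a)] $b\|\hat x_0\|_1\le r/2$;
\item[(b)] some trajectory of $\hat M$ from $\hat x_0$ along $p_{[0,N-1]}$ has $\bar w_i+b\kappa(\delta+2\bar\omega)\BB\subseteq\WW$ for $0\le i<N$ and ends in a state $x_{\mathrm f}$ with $b\|x_{\mathrm f}\|_1\le r/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $1-\rho=2(1-\lambda)$, recursion~\eqref{eq:s} implies
\begin{equation}\label{eq:smax}
s_{i+1}\le\max\{s_i,2\kappa\bar\omega\}+\|\sigma_i\|_1 .
\end{equation}

\emph{Initial feasibility.} In case (a), take $h=\col(\hat x_0,0)$ and set all $\bar x_i,\bar w_i,\sigma_i$ to zero. By~\eqref{eq:smax} and~\eqref{eq:small},
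\[ bs_j\le b\|\hat x_0\|_1+b\kappa(\delta+2\bar\omega)\le r. \]
The same choice is feasible at any time $k$ with $b\|\hat x_k\|_1\le r/2$. In case (b), take $h=0$, the given trajectory, $\sigma_{N-1}=x_{\mathrm f}$, and all other $\sigma_i=0$. Then $s_j\le\kappa(\delta+2\bar\omega)$ for $j<N$, and $bs_N\le r$.

\emph{Constraint satisfaction.} We use induction on $k$. Assume that~\eqref{eq:ocp} is feasible at $k$, and that $w_j\in\WW$ and $\omega_j\le\bar\omega$ for $j<k$. Condition~\eqref{eq:small} implies $\bar\omega\le\bar r$, so~\eqref{eq:sup} gives $|x_k|\le\Lambda-\bar r$. By~\eqref{eq:b}, $|u_k-\bar u_0|\le bs_0$, so $u_k\in\mathbb U$ by~\eqref{eq:tight}. Hence $\omega_k\le\eta\Lambda+|v_k|\le\bar\omega$, and~\eqref{eq:sup} gives $|e_k|,|e_{k+1}|\le c_1\delta_k$. As $x_k=\bar x_0+\cZ_kh+e_k$, we obtain from~\eqref{eq:b} that
\begin{equation}\label{eq:dev}
|w_k-\bar w_0|\le b\|h\|_1+a|e_k|+\omega_k\le bs_0 .
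\end{equation}
Thus $w_k\in\WW$.

\emph{Recursive feasibility.} The estimator correction is
\[
\iota_k:=\hat x_{k+1}-\hat A\hat x_k-\hat Bu_k=\hat Ae_k-e_{k+1}+d_k^x .
\]
It satisfies $\|\iota_k\|_1\le3\sqrt n\,ac_1\delta_k=(1-\lambda)\kappa\delta_k$, and
\[
\hat x_{k+1}=\bar x_1+(\hat A\cZ_k+\hat B\cU_k)h+\sigma_0+\iota_k .
\]
Take $h'$ from~\eqref{eq:hp} with $\zeta=\sigma_0+\iota_k$, so that $\hat x_{k+1}-\cZ_{k+1}h'=\bar x_1$. Shift $\bar x,\bar w,\sigma$ by one step and append zeros. Because $\bar x_N=0$, this candidate satisfies the predictor equations for any new letter $p_{k+N}$. Using $1-\lambda+\rho=\lambda$, we find
\begin{align*}
s_0'&\le\lambda\|h\|_1+\|\sigma_0\|_1+(1-\lambda)\kappa\delta_k+\kappa\delta_{k+1}\\
&=\lambda\|h\|_1+\|\sigma_0\|_1+\lambda\kappa\rho^k\delta+(2-\lambda)\kappa\bar\omega=s_1 .
\end{align*}
Therefore $s_j'\le s_{j+1}$ for $j<N$, and $s_N'\le\max\{s_N,2\kappa\bar\omega\}$ by~\eqref{eq:smax}. Together with~\eqref{eq:small}, this shows that the candidate satisfies~\eqref{eq:tight}. The induction is complete, which proves (i) and (ii).

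\emph{Bounds on the cost.} Let $J_k$ be the optimal value. If $b\|\hat x_k\|_1\le r/2$, the choice in case (a) gives $J_k\le\mu\|\hat x_k\|_1^2$. Otherwise, we use that~\eqref{eq:tight} bounds $|\bar w_i|$, $b\|h\|_1$ and $b\|\sigma_i\|_1$ by $\bar r$, so that $J_k\le c$. In both cases,
\begin{equation}\label{eq:ub}
J_k\le c|\hat x_k|^2 .
\end{equation}
Convexity of the square, with weights $\lambda,\frac{1-\lambda}2,\frac{1-\lambda}2$, gives
\[
\|h'\|_1^2\le\lambda\|h\|_1^2+\tfrac{2}{1-\lambda}\big(\|\sigma_0\|_1^2+\|\iota_k\|_1^2\big).
\]
Comparing $J_{k+1}$ with the cost of the candidate, we get
\begin{equation}\label{eq:dec}
\ell(\bar w_0)+(1-\lambda)\mu\|h\|_1^2\le J_k-J_{k+1}+\tfrac{2\mu}{1-\lambda}\|\iota_k\|_1^2 .
\end{equation}

\emph{Stability.} Multiply~\eqref{eq:dec} by $\theta^k$, sum over $0\le k\le K$, and use
\[
\sum_{k=0}^K\theta^k(J_k-J_{k+1})\le J_0+(\theta-1)\sum_{k=0}^K\theta^kJ_k .
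\]
With~\eqref{eq:ub}, the first inequality in~\eqref{eq:dev} and the formula for $\iota_k$, this yields
\[
\wn wK^2\le c\big(|\hat x_0|^2+(\theta-1)\wn{\hat x}K^2+\wn e{K+1}^2+\wn\omega K^2\big).
\]
Let $\Sigma_K=\wn xK^2+\wn{\hat x}K^2+\wn wK^2$. Apply~\eqref{eq:l2} to $e$ and to $x$, and note that $\omega_k\le\eta(|x_k|+|w_k|)+|v_k|$. We obtain a constant $c_*$, independent of $\theta$, $\eta$ and $K$, with
\[
\Sigma_K\le c_*\big(|x_0|^2+|\hat x_0|^2+\wn vK^2\big)+c_*(\theta-1+\eta^2)\Sigma_K .
\]
Choose $\theta\in(1,2^{1/\tau}]$ and $\eta_0>0$ with $c_*(\theta-1+\eta_0^2)\le\frac12$, and absorb the last term on the left. Keeping only the term $k=K$ of $\Sigma_K$ gives (iii) with $\varrho=\theta^{-1/2}$.
\end{proof}

The quadratic bound that~\cite{src} and~\cite{wang} assume is here a consequence of the design, see~\eqref{eq:ub}.

\subsection{Computation of the certificate}\label{ss:cert}
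Enumerate the pairs $(\tau,\gamma)$ of positive integers in a fixed order. For each pair, choose a finite grid in $\PP$ so fine that rounding all letters to the grid
\begin{itemize}
\item changes $4\Phi^\top\Phi-\gamma^2\cO^\top\cO$ by at most $\frac12$ in norm, and
\item changes $Z_\tau$ by at most $\frac14$ in $\|\cdot\|_1$, for all fixed matrices $U_i$ with $\|U_i\|_1\le\gamma$.
\end{itemize}
These expressions are polynomials with known coefficients, so a sufficient mesh size is computable. Then test whether, on all grid words,
\begin{equation}\label{eq:test}
4\Phi^\top\Phi-\gamma^2\cO^\top\cO\preceq\tfrac12I,\qquad\|Z_\tau\|_1\le\tfrac14 .
\end{equation}
The first part is a finite set of eigenvalue tests. The second is a linear program in the values $U_i(p_{[0,i+N-1]})$ on the grid, subject to $\|U_i\|_1\le\gamma$. If both succeed, composing the $U_i$ with the rounding map gives a certificate, and the search stops.

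\begin{proposition}\label{pr:cert}
If~\eqref{eq:sys} is stabilizable with preview $N$, then the search stops for every affine $\hat M$ sufficiently close to $M$. Only finitely many triples $(\tau,\gamma,a)$ arise for these $\hat M$.
\end{proposition}
\begin{proof}
First form all matrices from $M$. Take the controller of Definition~\ref{df:stab} and choose $\tau$ with $\chi_\tau\le r_0/(16\sqrt n)$. Start the closed loop from $r_0$ times the $j$th unit vector. The input at time $i$ is then a function of $p_{[0,i+N-1]}$. Divide it by $r_0$ and use it as the $j$th column of $U_i$. This gives $\|U_i\|_1\le\sqrt{\nin}\,\bar r/r_0$ and $\|Z_\tau\|_1\le\sqrt n\chi_\tau/r_0\le\frac18$.

Next, let $\xi$ be a unit vector with $\cO\xi=0$ along a word of length $\tau$. By induction on time, the closed loops from $0$ and from $r_0\xi$ have the same inputs and outputs on $[0,\tau-1]$. Their states at time $\tau$ differ by $r_0\Phi\xi$, so $|\Phi\xi|\le2\chi_\tau/r_0\le\frac18$. Hence $|\cO\xi|$ is positive on the compact set of pairs of a word and a unit vector with $4|\Phi\xi|^2\ge\frac14$. For a large integer $\gamma\ge\sqrt{\nin}\,\bar r/r_0$, it follows that $4\Phi^\top\Phi-\gamma^2\cO^\top\cO\preceq\frac14I$ on all words.

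Thus $M$ satisfies~\eqref{eq:test} with a margin on all words, for bounded $U_i$. By uniform continuity, every nearby $\hat M$ satisfies~\eqref{eq:test} on any grid. The search therefore stops no later than at this pair $(\tau,\gamma)$. The integer $a$ is bounded for $\hat M$ near $M$.
\end{proof}

We can now state the improvement of~\cite[Thm.~1]{src} in its own noise-free setting.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:min} and~\ref{as:prev} hold, let the dictionary be noise-free and PE, and let $p^\circ=p$ and $v=0$. The search stops if and only if~\eqref{eq:sys} is stabilizable with preview $N$. In that case, take $\bar\omega=0$ and suppose that $|x_0-\hat x_0|\le\delta\le r/(2b\kappa)$. If~\eqref{eq:ocp} is feasible at $k=0$, then it remains feasible, the constraints are satisfied, and
\[
|x_k|+|\hat x_k|+|w_k|\le c\varrho^k(|x_0|+|\hat x_0|)
\]
for all scheduling sequences. Moreover:
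\begin{enumerate}
\item[(a)] If the plant has a model~\eqref{eq:sa}, the past window used in~\cite{src} determines $x_0$, so that $\delta=0$ can be taken. Problem~\eqref{eq:ocp} is then feasible whenever the problem of~\cite[Thm.~1]{src} with horizon $N$ is feasible.
\item[(b)] Let $\delta=0$, and suppose that along a given scheduling sequence some input steers $x_0$ asymptotically to zero within the constraints. Then~\eqref{eq:ocp} is feasible at $k=0$ for every sufficiently long preview, with the same certificate.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{th:fl}, $\hat M=M$ and $\eta=0$. If the plant is stabilizable, the search stops by Proposition~\ref{pr:cert}. Whenever it stops, Theorem~\ref{th:cl} gives the closed-loop claims. In particular, the scheme with $\hat x_0=0$ and $\delta=r/(2b\kappa)$ is initially feasible for every preview. It is then a controller as in Definition~\ref{df:stab} with $r_0=\delta$, which proves the converse.

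For (a), suppose that $(u,y)$ vanishes on a window at least as long as the lag of~\eqref{eq:sa}. By~\eqref{eq:sa}, the zero-input continuation has zero output for every future scheduling. Assumption~\ref{as:min} then forces the state at the end of the window to be zero. Applied to the difference of two trajectories, this shows that the past window determines $x_0$. Applied to the terminal equality constraint of~\cite{src}, which sets such a window to zero, it shows that every feasible trajectory of that problem ends in $x_{\mathrm f}=0$. Case (b) of Theorem~\ref{th:cl} now applies.

For (b), a certificate for one preview is a certificate for every longer one, with the same $b$. The given trajectory satisfies $b\|x_N\|_1\le r/2$ for all large $N$, so case (b) of Theorem~\ref{th:cl} applies again.
\end{proof}

\begin{remark}
For any plant satisfying Assumption~\ref{as:min}, almost every past word of length $n$ has $\rank\cO=n$, which gives $\delta=0$ in the noise-free case. Otherwise, one can run~\eqref{eq:est} from a crude initial bound before switching on the controller, and read off $\delta$ from~\eqref{eq:sup}.
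\end{remark}

\begin{remark}
The theorem of~\cite{src} can also apply to plants that are not stabilizable with preview $N$. Its feasible set then contains no ball around the origin that is valid for all previews. With exact data and an exact initial state, this case is covered by fixing $h=0$, $\sigma=0$ and $\delta=\bar\omega=0$. The proof of Theorem~\ref{th:cl} then goes through without~\eqref{eq:con}, provided that~\eqref{eq:det} holds and the cost bound~\eqref{eq:ub} is assumed, as it is in~\cite{src}.
\end{remark}

\section{Applying the LPV-DPC scheme}\label{s:apply}
\subsection{When the scheduling cannot be designed}
For a shifted-affine plant, a dictionary that meets the rank condition of~\cite{src} predicts every trajectory~\cite[Prop.~1]{src}. The marker experiment can therefore be simulated from it, and Theorem~\ref{th:main} needs no new data. For general plants, simulation is possible from a longer generic record. The construction rests on the existence of polynomial IO equations~\cite{petreczky}.

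For a word $\mathsf p$ of length $n+1$, let $\phi(\mathsf p)$ list the monomials of degree at most $n+1$ in each letter. Define the \emph{lift} of a window as $\phi(\mathsf p)\otimes\col(w_{[0,n]})$. It has dimension
\[ n_\phi=(n+1)(\nin+\ny)\tbinom{\np+n+1}{\np}^{n+1}. \]
Let $\mathcal K$ be the span of the lifts of all recorded windows of length $n+1$.

\begin{proposition}\label{pr:passive}
Let Assumption~\ref{as:min} hold and let $\Nd\ge(2n+1)n_\phi$. For every initial state and almost every $(\breve u,\breve p)$, the noise-free record has the following property. Along every word of length $n+1$ with $\rank\cO=n$, a window is a trajectory if and only if its lift lies in $\mathcal K$.
\end{proposition}
\begin{proof}
The minors of order $n+1$ of $[\cO\ \ \mathbf y-\cT\mathbf u]$ are linear in $(\mathbf u,\mathbf y)$ and have degree at most $n+1$ in each letter. They are thus linear functionals of the lift. They vanish on trajectories, and hence on $\mathcal K$. If they vanish at a window with $\rank\cO=n$, then $\mathbf y-\cT\mathbf u$ lies in the image of $\cO$, and the window is a trajectory.

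Conversely, let $\mathcal K_*\supseteq\mathcal K$ be the span of the lifts of all trajectories. Pick at most $n_\phi$ trajectories whose lifts form a basis of $\mathcal K_*$. Precede each by $n$ steps along a word with $\rank\cR=n$ that steer the plant to its initial state. The concatenation, extended arbitrarily to length $\Nd$, is a record with $\mathcal K=\mathcal K_*$. So a minor of order $\dim\mathcal K_*$ of the lifted data matrix is a nonzero polynomial in $(\breve u,\breve p)$. Hence $\mathcal K=\mathcal K_*$ almost everywhere.
\end{proof}

Any $n$ consecutive letters of~\eqref{eq:exp} are distinct free variables. For almost every design, all these subwords therefore have $\rank\cO=n$. Starting from a zero window along $\pi$, Proposition~\ref{pr:passive} determines each next output of the marker experiment by a linear equation. Thus designing the scheduling saves data, but it is not needed for Theorem~\ref{th:main}.

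\subsection{Noisy data and preview errors}
\begin{corollary}\label{co:noise}
Let~\eqref{eq:sys} satisfy Assumption~\ref{as:min} and be stabilizable with preview $N$. Fix a noise-free PE dictionary and a bound on $|\hat x_0|$. There are $\varepsilon_0,c'>0$ with the following property. Suppose that the errors in the recorded outputs, as well as $|p_k-p_k^\circ|$, $|v_k|$ and $\delta$, are at most $\varepsilon\le\varepsilon_0$. Then the noisy dictionary is PE, the search stops, and $\eta\le\eta_0$ and~\eqref{eq:small} hold with $\bar\omega=c'\varepsilon$. Hence (i)--(iii) of Theorem~\ref{th:cl} hold from every feasible initial condition.
\end{corollary}
\begin{proof}
Full row rank is an open property, and the pseudo-inverse is smooth on matrices of full row rank. By~\eqref{eq:data} and~\eqref{eq:Mhat}, $\hat M$ is a smooth function of the recorded outputs near their true values. Since $M$ is affine, \eqref{eq:eta} holds with $\eta=O(\varepsilon)$. By Proposition~\ref{pr:cert}, the search stops and the constants $b,\kappa,c_1,\eta_0$ take finitely many values. In particular, $\Lambda$ is bounded. Choose $c'$ to satisfy the second inequality in~\eqref{eq:small}, and then $\varepsilon_0$ to satisfy the first one and $\eta\le\eta_0$.
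\end{proof}

The perturbation terms in Theorem~\ref{th:cl}(iii) involve only $v$. A noisy dictionary and a persistently wrong preview therefore leave the convergence exact and exponential. For small errors, this settles the question on practical stability with noisy data and scheduling raised in~\cite{src}, for the present scheme.

A value of $\eta$ can be computed from the data and the error bounds. Let $Y=\Theta X$, and let $\tilde X,\tilde Y$ have errors of norm at most $\varepsilon_X<\sigma_{\min}(\tilde X)$ and $\varepsilon_Y$, with $\tilde X$ of full row rank. The identity $\tilde Y\tilde X^\dagger-\Theta=(\tilde Y-\Theta\tilde X)\tilde X^\dagger$ gives
\[
\|\tilde Y\tilde X^\dagger-\Theta\|\le\frac{\varepsilon_Y+\|\tilde Y\tilde X^\dagger\|\varepsilon_X}{\sigma_{\min}(\tilde X)-\varepsilon_X}.
\]
One applies this first to $\cL$ and then to $\cG$, and adds $\max_k\|\hat M(p_k^\circ)-\hat M(p_k)\|$, which is bounded through the known Lipschitz constant of $\hat M$.

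\section{Examples}\label{s:ex}
Each example violates one of the two conditions of~\cite{src}.

\begin{example}[No shifted-affine model]\label{ex:one}
Let $\PP=[-1,1]$, $\vartheta\neq0$, and
\[
x_1^+=2x_1+px_2+u,\qquad x_2^+=x_1+\vartheta x_2,\qquad y=x_1 .
\]
Assumption~\ref{as:min} holds. With $u=p=0$, the trajectory $x_k=(0,\vartheta^k)$ has zero output, yet it affects the output as soon as $p\ne0$. No finite window determines the next output, so no model~\eqref{eq:sa} exists.

For $|\vartheta|<1$, consider the controller
\[
\hat x_1^+=2y+p\hat x_2+u,\quad\hat x_2^+=y+\vartheta\hat x_2,\quad u=-2\hat x_1-p\hat x_2 .
\]
It gives $e_2^+=\vartheta e_2$, $e_1^+=pe_2$ and $x_1^+=2e_1+pe_2$, and its input is admissible for small initial states. The plant is thus stabilizable with preview $1$, and Theorem~\ref{th:main} applies with a dictionary of $32$ samples.

For $|\vartheta|\ge1$, the hidden trajectory does not decay, and no controller exists. It also violates the dissipation inequality of~\cite[Lem.~1]{src}. Outside the shifted-affine class, that inequality therefore does not follow from minimality.
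\end{example}

\begin{example}[No quadratic cost bound]
Let $y^+=\frac12y+pu$, with $\PP=[0,1]$ and $\mathbb U=\mathbb Y=[-1,1]$. For horizon $2$ and window length $1$, the terminal equality constraint of~\cite{src} forces $u_0=-y_0/(2p_0)$ when $p_0>0$. Taking $y_0=2p_0\to0$ gives $u_0=-1$. The cost bound fails although the constraints are polytopic, and the input does not tend to zero with the initial state. Since $u=0$ stabilizes the plant, Theorem~\ref{th:main} applies and yields $|u_k|\le c\varrho^k|y_0|$ for $\hat x_0=y_0$, uniformly in the scheduling.
\end{example}

\section{Conclusions}\label{s:concl}
Output-feedback LPV-DPC needs neither a shifted-affine model nor an assumed cost bound. For structurally minimal affine systems of known order, one designed record gives an exact predictor, with a length that is optimal up to the factor $1+4/\np$ for generic single-output plants. Given initial feasibility and an accurate enough initial estimate, the resulting scheme regulates to the origin every such plant that can be stabilized with the available preview. It also tolerates small errors.

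Some limitations remain. The certificate search can be very expensive, and we give no bound on its running time. The explicit constants are conservative, and we have not bounded the conditioning of the shortest experiment. Nonzero setpoints are not treated. We also leave open whether undesigned scheduling admits an efficiently computable predictor from polynomially many samples.

\appendices
\section{Proof of Lemma~\ref{lm:ioss}}
We first show that both pairs satisfy
\begin{equation}\label{eq:rec}
f_k\le\begin{cases}c_0\big(f_0+\sum_{j<k}g_j\big),&k<\tau,\\[1mm] \frac12f_{k-\tau}+c_0\sum_{j=k-\tau}^{k-1}g_j,&k\ge\tau .\end{cases}
\end{equation}
The first case follows by iterating the state equation, since $\|\hat M\|\le a$. Let $k\ge\tau$, let all sums run over $j\in[k-\tau,k-1]$, and put $\Gamma=I+\gamma^2\cO^\top\cO$. The measured outputs and the state satisfy
\[
\mathbf y=\cO x_{k-\tau}+\cT\mathbf u+\nu,\qquad x_k=\Phi x_{k-\tau}+\cR\mathbf u+\nu',
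\]
with $|\nu|\le\sqrt\tau a^\tau\sum\omega_j$ and $|\nu'|\le a^\tau\sum\omega_j$. The normal equations of~\eqref{eq:est} give
\[
e_k=\Phi\Gamma^{-1}(e_{k-\tau}-\gamma^2\cO^\top\nu)+\nu' .
\]
By~\eqref{eq:det}, $\|\Phi\Gamma^{-1/2}\|\le\frac12$. Also, $\|\Gamma^{-1/2}\|\le1$ and $\|\gamma\Gamma^{-1/2}\cO^\top\|\le1$. Hence $|e_k|\le\frac12|e_{k-\tau}|+\frac\gamma2|\nu|+|\nu'|$, which implies~\eqref{eq:rec} for the first pair.

For the second pair, \eqref{eq:det} gives
\[ |\Phi x_{k-\tau}|\le\tfrac12|x_{k-\tau}|+\tfrac\gamma2|\cO x_{k-\tau}|. \]
Each block of $\cO x_{k-\tau}$ is a true output minus the response to $u$ and $d$, so $|\cO x_{k-\tau}|\le2\sqrt\tau a^\tau\sum g_j$. Moreover, $|\cR\mathbf u+\nu'|\le a^\tau\sum g_j$. Adding these bounds gives~\eqref{eq:rec}.

Iterating~\eqref{eq:rec} yields
\[ f_k\le2^{-\lfloor k/\tau\rfloor}c_0f_0+2\tau c_0\max\nolimits_{j<k}g_j, \]
and $2^{-\lfloor k/\tau\rfloor}\le2\rho^k$ gives~\eqref{eq:sup}. Finally, a delay of at most $\tau$ steps increases the weighted norm by a factor of at most $\theta^{\tau/2}\le\sqrt2$. The triangle inequality applied to~\eqref{eq:rec} therefore gives
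\[
\wn f{K+1}\le\tfrac1{\sqrt2}\wn f{K+1}+\sqrt{2\tau}\,c_0f_0+\sqrt2\,\tau c_0\wn gK,
\]
which implies~\eqref{eq:l2}. \hfill$\square$

\section{Proof of Lemma~\ref{lm:shift}}
The columns of $U_i^j$ have Euclidean norm at most $\gamma$. By induction, those of $Z_i^j$ have norm at most $a^i(1+i\gamma)$. For $i<\tau$, the columns of $U_i^j$ and of $\hat CZ_i^j+\hat DU_i^j$ thus have norm at most $a^\tau(1+\tau\gamma)$. As $\lambda^{-i}\le\rho^{-\tau}=2$, we obtain~\eqref{eq:b}.

Partition $h=\col(h_0,\dots,h_{\tau-1})$. Then
\[
(\hat A\cZ_k+\hat B\cU_k)h=\textstyle\sum_{i=0}^{\tau-1}\lambda^{-i}Z_{i+1}^{k-i}h_i .
\]
Put $h'_{i+1}=\lambda h_i$ for $0\le i\le\tau-2$, and
\[ h_0'=\zeta+\lambda^{1-\tau}Z_\tau^{k-\tau+1}h_{\tau-1}. \]
This gives the identity in~\eqref{eq:hp}. The norm bound follows from~\eqref{eq:con} and $\lambda^\tau\ge\frac12$. \hfill$\square$

\end{document}
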